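# On the attainable orientations of kernel principal components

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leading kernel principal components tend to be more correlated with a response than lower-ranking ones. This has been explained by supposing that nature draws the distribution of the predictor so that the kernel covariance operator is unitarily invariant. We ask whether such a draw exists. For a polynomial kernel of degree at least two, on any domain, it exists only if the feature space has dimension at most six modulo constants, and six is attained. For a characteristic kernel, at most two components can be jointly invariant under rotation, and the resulting arctangent law favours the higher-ranking one with probability at most 2/3. The Gaussian kernel attains both bounds. We also show, without any invariance assumption, that for the Gaussian kernel on a bounded domain the arctangent law can hold for all responses and all pairs of components only if the predictor is discrete.

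**Keywords and phrases:** Cauchy distribution, characteristic kernel, kernel principal components, moment problem, unitary invariance.

## 1. Introduction

Kernel principal component analysis (Schölkopf, Smola and Müller, 1998) extracts the eigenfunctions $u_1,u_2,\ldots$ of the covariance operator $\Sigma$ of a predictor $X$, in decreasing order of their eigenvalues $\lambda_1,\lambda_2,\ldots$. It is often used before a regression, although it never sees the response $Y$. For linear components, a probabilistic justification was proposed by Li (2007) and developed by Artemiou and Li (2009, 2013), Ni (2011) and Artemiou (2021).

Jones, Artemiou and Li (2020) carried this justification over to kernels. Their model-free theorems assume that the kernel space $\mathcal H$ is finite-dimensional and that the distribution of $X$ is drawn so as to make $\Sigma$ unitarily invariant. If $x\mapsto E[g(Y)|X=x]$ is a nondegenerate member of $\mathcal H$, they obtain the *arctangent law*

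$$\Pr\left\{\mathrm{Corr}^2[g(Y),u_i(X)|\Sigma]\ge \mathrm{Corr}^2[g(Y),u_j(X)|\Sigma]\right\}=\frac2\pi E\arctan\sqrt{\lambda_i/\lambda_j}.\tag{1}$$

Jones and Artemiou (2021) relaxed a conditional independence assumption and gave an infinite-dimensional extension.

For the linear kernel, every covariance matrix belongs to some distribution. For a nonlinear kernel, nature chooses only a distribution on the input space, and the kernel then dictates the operator. We therefore ask: **for a given kernel, how arbitrarily can the components be oriented?** We know of no earlier treatment of this question. We give three answers.

1. For a polynomial kernel of degree at least two, invariance is impossible once the feature space has dimension seven or more modulo constants. It is possible in dimension six (theorems 1 and 2).
2. For a characteristic kernel, at most two components can be jointly invariant under rotation. Their eigenvalue ratio is then at most 3, so the right side of (1) is at most $2/3$. Both bounds are sharp (theorem 3). A much weaker symmetry is also impossible for the three leading components (theorem 4).
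3. For the Gaussian kernel on a bounded domain, no alternative hypothesis can give (1) for all responses and all pairs, unless the predictor is discrete (theorem 5). For densities bounded above and below on their supports, some responses reverse the tendency with probability close to one (theorem 6).

These results do not contradict the earlier theorems, but they limit the situations to which those theorems apply.

Section 2 gives an example and section 3 fixes the setting. Polynomial kernels are treated in section 4 and characteristic kernels in section 5. Section 6 records what remains open.

## 2. A motivating example

One might expect a randomly oriented predictor to produce a randomly oriented operator. Take $K(x,y)=(x^\intercal y)^2$ on $\mathbb R^p$, $p\ge2$. Then $\mathcal H$ consists of the functions $x^\intercal Fx$, with $F$ symmetric and the Frobenius inner product. Let $X\sim N(0,\Gamma)$, where $\Gamma$ has fixed eigenvalues $s_1>\cdots>s_p>0$ and a uniformly distributed eigenbasis $o_1,\ldots,o_p$. We have $\Sigma F=2\Gamma F\Gamma$, so

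$$\lambda_1=2s_1^2,\quad u_1=o_1o_1^\intercal,\qquad \lambda_2=2s_1s_2,\quad u_2=(o_1o_2^\intercal+o_2o_1^\intercal)/\sqrt2 .$$

Let $Y=(\beta^\intercal X)^2$ for a fixed $\beta\neq0$, and put $b_k=\beta^\intercal o_k$. The first component is at least as correlated with $Y$ as the second exactly when $\lambda_1b_1^4\ge2\lambda_2b_1^2b_2^2$. Since $b_2/b_1$ is standard Cauchy, this has probability

$$\frac2\pi\arctan\sqrt{\lambda_1/(2\lambda_2)}.$$

When $\lambda_1/\lambda_2=3/2$, this is $0.454$, whereas (1) gives $0.564$. The obvious randomisation thus fails, and it can even reverse the tendency. The rest of the paper considers all possible randomisations.

## 3. Technical formulation

Let $\Omega_X\subseteq\mathbb R^p$ be a Borel set. Let $K$ be a continuous positive semidefinite kernel on it, with reproducing kernel Hilbert space $\mathcal H$. A *law* is a Borel probability measure $P$ on $\Omega_X$ with $\int K(x,x)\,dP<\infty$. Writing $Pf=\int f\,dP$, its covariance operator is given by

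$$\Sigma_Pf=\int (f(x)-Pf)\,K(\cdot,x)\,dP(x).\tag{2}$$

Nature draws a random law $P$, and $\Pr$ and $E$ refer to this draw. The unit eigenfunctions $u_i$ of $\Sigma_P$ receive independent random signs. As in the earlier work, we impose the following on every random law.

**Assumption 1.** *Almost surely, $\Sigma_P\ne0$ and its nonzero eigenvalues are simple.*

When $\lambda_i>0$, define

$$e_i=(u_i-Pu_i)/\sqrt{\lambda_i},\qquad \ell_i(f)=\int fe_i\,dP.$$

Set $\ell_i=0$ when $\lambda_i=0$. For $f\in\mathcal H$ we have $\ell_i(f)=\sqrt{\lambda_i}\langle f,u_i\rangle$. If $f(x)=E[g(Y)|X=x]$, the event in (1) is $\{|\ell_i(f)|\ge|\ell_j(f)|\}$. We say that the arctangent law holds for a pair $i<j$ if (1) holds for every fixed nonconstant $f\in\mathcal H$, reading $\lambda_i/0$ as $\infty$.

Every $\Sigma_P$ annihilates constants. If $1\in\mathcal H$, invariance on all of $\mathcal H$ would therefore force $\Sigma_P=0$. To remove this trivial obstruction, we work on the orthogonal complement $\mathcal H_0$ of the constant functions in $\mathcal H$, and write $n=\dim\mathcal H_0$.

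**Definition 1.** *A random law is invariant if $n<\infty$ and $U\Sigma_PU^{-1}\overset{\mathcal D}=\Sigma_P$ for every unitary operator $U$ on $\mathcal H_0$.*

In infinite dimensions the symmetry has to be weakened. We confine it to finitely many components, as is done in assumption 2 of Jones, Artemiou and Li (2020); see also Jones and Artemiou (2020, 2021).

**Definition 2.** *Let $J$ be a set of $r\ge2$ indices whose eigenvalues are almost surely positive. Let $u=(u_i)_{i\in J}$ be written as a column, and let $\Lambda=\mathrm{diag}(\lambda_i)_{i\in J}$. These components are*

- *rotatable if $(Ou,\Lambda/\mathrm{tr}\,\Lambda)\overset{\mathcal D}=(u,\Lambda/\mathrm{tr}\,\Lambda)$ for every orthogonal $r\times r$ matrix $O$;*
- *spherical if $(\langle f,u_i\rangle)_{i\in J}$ is spherically distributed for every fixed $f\in\mathcal H$.*

Under an invariant law, $u$ is a uniformly distributed orthonormal frame independent of $\Lambda$, so it is rotatable. Rotatable components are spherical, even conditionally on the eigenvalue ratios. The ratio of two coordinates of a spherical vector with no mass at zero is standard Cauchy (Arnold and Brockett, 1992). Rotatability therefore gives (1) for $i,j\in J$, whenever $(\langle f,u_i\rangle)_{i\in J}\neq0$ almost surely.

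**Remark 1.** We apply Fubini's theorem to sets such as "all operators arising from some law". These are Borel images of Borel sets, and hence universally measurable (Kechris, 1995).

## 4. Attainable orientations with polynomial kernels

In this section $K(x,y)=(c+x^\intercal y)^d$, with $c\ge0$ and $d\ge2$. The domain is arbitrary, so by appending the coordinate $\sqrt c$ to $x$ we may assume that $c=0$. Then $\mathcal H$ consists of the restrictions to $\Omega_X$ of the forms (homogeneous polynomials) of degree $d$.

Put $N=\dim\mathcal H\in\{n,n+1\}$. Let $g=(g_1,\ldots,g_n)^\intercal$ be forms whose restrictions are an orthonormal basis of $\mathcal H_0$. We identify $\Sigma_P$ with the covariance matrix of $g(X)$. Note that $1,g_1,\ldots,g_n$ are linearly independent on $\Omega_X$.

We use the standard dimension theory of semialgebraic sets (Bochnak, Coste and Roy, 1998). In particular, if the nonempty fibres of a semialgebraic map have dimensions between $a$ and $b$, then the dimension of its domain exceeds that of its image by between $a$ and $b$.

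### 4.1. Quadratic relations among the features

**Lemma 1.** *If $Z$ is a semialgebraic set of dimension $k$ and $d\geq2$, the forms of degree $d$ restricted to $Z$ span a space of dimension at least $k(k+1)/2$.*

*Proof.* Some projection of $Z$ onto $k$ coordinates has nonempty interior. Restriction to $Z$ is injective on the forms in those coordinates, and these have dimension $\binom{k+d-1}{d}\ge k(k+1)/2$. □

A *relation* is a polynomial $q$ of degree at most two on $\mathbb R^n$ such that $q(g(x))=0$ on $\Omega_X$. Counting such quadrics is familiar from the study of sums of squares (Blekherman, Smith and Velasco, 2016). We use the standard monomial method of Macaulay (1927).

**Lemma 2.** *If $n\ge7$, there are at least $n+2$ linearly independent relations.*

*Proof.* Order the monomials of each degree lexicographically. Call a monomial *standard* if, on $\Omega_X$, it is not a linear combination of smaller monomials of the same degree. The set $M_e$ of standard monomials of degree $e$ is a basis for the restricted forms of that degree. Every divisor of a standard monomial is standard.

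Let $h=|M_{2d}|$. Let $t$ be the number of members of $M_{2d}$ of the shape $x_i^{2d-1}x_j$, allowing $i=j$. We claim that a monomial of degree $2d$ not of this shape has at least two unordered factorisations into monomials of degree $d$.

To see this, write it as $y_1\cdots y_{2d}$, with equal variables adjacent and a most frequent variable first. Split it once into its first and second halves, and once into its odd and even positions. If the two factorisations agree, then either $y_i=y_{2i-1}$ for all $i\le d$, or $y_i=y_{2i}$ for all $i\le d$. In both cases $y_2=\cdots=y_{2d-1}$. The most frequent variable then occurs at least twice, so $y_1=y_2$ as well. This proves the claim, and hence

$$\binom{N+1}2\ge2h-t.$$

Next, $t\le2N-3$. Indeed, the map $x_i^{2d-1}x_j\mapsto x_i^{d-1}x_j\in M_d$ is injective for $d\ge3$. For $d=2$ it is at most two-to-one, and $x_ix_j$ has two preimages only if $i\ne j$ and $x_i^2,x_j^2\in M_2$. If $M_2$ contains at least three squares, then $t\le2N-3$. Otherwise $t\le N+1\le 2N-3$.

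The quadratic forms in a basis of $\mathcal H$ that vanish on $\Omega_X$ therefore have dimension

$$\binom{N+1}2-h\ \ge\ \frac12\left[\binom{N+1}2-t\right]\ \ge\ \frac{N^2-3N+6}4\ >\ N+1,$$

where the last inequality uses $N\ge7$. Take the basis to be $g_1,\ldots,g_n$, together with $1$ if $N=n+1$. These forms then give at least $N+2$ independent relations. □

### 4.2. Dimension seven and above

Fix a diagonal $n\times n$ matrix $\Lambda$ of rank $r\ge1$ whose nonzero entries are positive and distinct. Give its orbit $\mathcal O=\{U\Lambda U^\intercal:U\text{ orthogonal}\}$ the invariant probability measure. Call a matrix *attainable* if it equals $\Sigma_P$ for some law $P$.

**Theorem 1.** *Let $K$ be a polynomial kernel of degree at least two on any domain, and suppose that $n\ge7$. For every such $\Lambda$, the attainable matrices form a null subset of $\mathcal O$. Consequently there is no invariant random law.*

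A relation constrains the second moments of $g(X)$ linearly, but the mean supplies $n$ free parameters. The proof shows that these cannot compensate for the constraints.

*Proof.* **Case 1: $r>n/2$.** Let $A_q$ be the symmetric matrix of the quadratic part of a relation $q$. There is no nonzero affine relation, so $q\mapsto A_q$ is injective. By lemma 2, we can choose relations $q_0,\ldots,q_n$ whose matrices span an $(n+1)$-dimensional space $\mathcal W$ not containing the identity $I$.

Define $L(\Sigma)=(\mathrm{tr}\,A_{q_k}\Sigma)_{k=0}^n$. If $\mu=Pg$, integrating the relations gives

$$L(\Sigma_P)=-(q_0(\mu),\ldots,q_n(\mu)).$$

Thus $L$ sends every attainable matrix into the image of a polynomial map $\mathbb R^n\to\mathbb R^{n+1}$, which is Lebesgue null. Submersions pull null sets back to null sets. It therefore suffices to show that $L|_{\mathcal O}$ is a submersion almost everywhere.

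The tangent vectors to $\mathcal O$ at $\Sigma$ are $T\Sigma-\Sigma T$ with $T$ skew-symmetric. Hence $\Sigma$ is a critical point exactly when it commutes with some $A\in\mathcal W$ of unit norm.

Fix such an $A$. The members of $\mathcal O$ commuting with it form finitely many orbits of the orthogonal stabiliser of $A$. On one such orbit, diagonalise $A$ and $\Sigma$ together, with entries $a_i$ and $\lambda_i$. The dimension of this orbit is the number of pairs with $a_i=a_j$ and $\lambda_i\ne\lambda_j$. Its codimension in $\mathcal O$ is therefore

$$m=\#\{i<j:\ a_i\ne a_j,\ \lambda_i\ne\lambda_j\}.$$

Suppose first that no eigenvalue of $A$ has multiplicity $n-1$. As $A$ is not scalar, the indices split into two classes, each of size at least two, with $a_i\ne a_j$ across the classes. Let the classes contain $r_1\le r_2$ indices with $\lambda_i>0$, and respectively $s_1,s_2$ indices with $\lambda_i=0$. Since $r\geq4$,

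$$m\ge r_1r_2+r_1s_2+r_2s_1\ge\begin{cases}2r,&r_1=0,\\ n+r-3,&r_1=1,\\ 2n-4,&r_1\ge2.\end{cases}$$

Each bound exceeds $n$, the dimension of the unit sphere of $\mathcal W$. The critical points arising from these matrices $A$ thus have dimension less than $\dim\mathcal O$.

The remaining matrices have the form $A=\alpha I+\beta vv^\intercal$ with $\beta v\ne0$. For these, $m\ge\min(r,n-1)>n/2$. Let $k$ be the dimension of the cone $\{v:vv^\intercal\in\mathcal W\oplus\mathbb RI\}$. The quadratic forms restricted to this cone have dimension at most $n+2$. Lemma 1 gives $k(k+1)/2\le n+2$, and so $k-1\le n/2$. Since $I\notin\mathcal W$, the line through $v$ determines $A$ up to sign. These matrices $A$ therefore form a set of dimension at most $k-1<m$, and their critical points also have dimension less than $\dim\mathcal O$. This settles case 1.

**Case 2: $r\le n/2$.** Let $Z$ be the common real zero set of the forms of degree $d$ that vanish on $\Omega_X$. It is a cone containing $\Omega_X$, and the forms of degree $d$ restricted to it have dimension $N$. With $k=\dim Z$, lemma 1 gives $k(k+1)/2\le n+1$. Together with $n\ge7$, this implies $n\ge2k+1$.

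The range of an attainable matrix of rank $r$ is spanned by vectors $g(x_i)-g(x_0)$, $1\le i\le r$, for some $x_0,\ldots,x_r\in Z$. Scaling all these points by a common positive factor does not change the span. The attainable ranges therefore lie in a semialgebraic set of dimension at most $k(r+1)-1$. The set of all $r$-dimensional subspaces has dimension $r(n-r)$, and

$$r(n-r)-k(r+1)=(r-1)(n-k-r-1)+(n-2k-1)\ge0.$$

Almost no range is attainable, which settles case 2.

Finally, an invariant $\Sigma_P$ has the same distribution as $U\Sigma_PU^\intercal$, where $U$ is an independent Haar matrix. Conditioning on $\Sigma_P$ shows that the latter is almost surely unattainable, which is a contradiction. □

The finite-dimensional data analysis of Jones, Artemiou and Li (2020) uses $K(x,y)=(1+x^\intercal y)^2$. On a domain with interior this has $n=p(p+3)/2$. Theorem 1 therefore excludes invariance as soon as there are three predictors.

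### 4.3. Dimension six

**Theorem 2.** *For $K(x,y)=(x^\intercal y)^2$ on $\mathbb R^3$, we have $n=6$, and there is an invariant random law whose realisations have smooth positive densities.*

*Proof.* Identify $\mathcal H$ with the symmetric $3\times3$ matrices, as in section 2. For $P_0=N(0,I)$, the covariance operator is $2\,\mathrm{Id}$. Put $\psi(x)=xx^\intercal-I$. For a small, smooth, compactly supported $h$ with $P_0h=0$, the law $(1+h)P_0$ has covariance operator

$$2\,\mathrm{Id}+P_0(h\,\psi\otimes\psi)-P_0(h\psi)\otimes P_0(h\psi).$$

We claim that the linear term maps onto all symmetric operators on $\mathcal H$. Otherwise, some nonzero symmetric bilinear form $A$ makes $A(\psi(x),\psi(x))$ constant. The terms of degrees four and two then give

$$A(xx^\intercal,xx^\intercal)=0,\qquad A(xx^\intercal,I)=0.\tag{3}$$

The forms $A$ have dimension 21 and map onto the 15-dimensional space of ternary quartics. The solutions of the first equation in (3) therefore have dimension six. The adjugate $\mathrm{adj}\,F$ is quadratic in $F$, vanishes on matrices of rank one, and takes every positive definite value. So the solutions are exactly $A(F,F)=\mathrm{tr}(B\,\mathrm{adj}\,F)$ with $B$ symmetric.

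Differentiating at $I$ gives $2A(F,I)=\mathrm{tr}[F((\mathrm{tr}B)I-B)]$. The second equation in (3) now gives $B=(\mathrm{tr}B)I$, so $B=0$. This proves the claim.

Restrict $h$ to a 21-dimensional space on which the linear term is bijective. By the inverse function theorem, every symmetric operator near $2\,\mathrm{Id}$ is attained by a law $(1+h)P_0$ depending continuously on it. Apply this to $U\Lambda U^\intercal$, where $U$ is a Haar matrix and $\Lambda$ has distinct diagonal entries near 2. □

## 5. Attainable orientations with characteristic kernels

Throughout this section $K$ is bounded and *characteristic*. The latter means that $\nu\mapsto\int K(\cdot,x)\,d\nu(x)$ is injective on finite signed measures of total mass zero. The Gaussian, Laplace and Matérn kernels are examples (Sriperumbudur et al., 2010).

For a law $P$, and $u,\Lambda$ as in definition 2, write

$$\xi=\Lambda^{-1}(u-Pu),\qquad u_a=a^\intercal u,\qquad S=\{\xi(x):x\in\mathrm{supp}\,P\}\setminus\{0\}.$$

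The function $\xi$ is bounded and continuous, with $P\xi=0$ and $P(\xi\xi^\intercal)=\Lambda^{-1}$. The next lemma shows that a component retains a great deal of information about the law that produced it.

**Lemma 3.** *We have $u_a=\int a^\intercal\xi(x)\,K(\cdot,x)\,dP(x)$. If $Q$ is a law and $\Sigma_Qf=u_a$, then $(f-Qf)\,Q=(a^\intercal\xi)\,P$ as signed measures.*

*Proof.* The first statement follows from (2) and $\Sigma_Pu_i=\lambda_iu_i$. The two measures in the second statement have mass zero and the same image $u_a$, so they are equal. □

### 5.1. Rotatable components

**Theorem 3.**

*(a) Suppose that the components indexed by $J$ are rotatable. Then $J$ consists of two indices $i<j$. Almost surely, $(u_i,u_j)$ takes exactly three values other than its mean on $\mathrm{supp}\,P$, and $\lambda_i/\lambda_j\le3$. In particular, the right side of (1) is at most $2/3$.*

*(b) Let $K$ be Gaussian, let $p\ge2$, and suppose that $\Omega_X$ has nonempty interior. For each $\rho\in(1,3]$ there is a random law with $\lambda_1/\lambda_2=\rho$ whose first two components are rotatable and satisfy the arctangent law.*

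*Proof.* (a) By Fubini's theorem, almost every realisation $P$ has the following property. For almost every orthogonal $O$, there is a law $Q$ such that the entries of $Ou$ are eigenfunctions of $\Sigma_Q$, with eigenvalue matrix $\tau\Lambda$ for some $\tau>0$. Fix such a $P$.

For such $O$ and $Q$, put $B=\tau O^\intercal\Lambda O$ and $c=Qu-Pu$. Then $\Sigma_Qu=Bu$ entrywise, and lemma 3 gives

$$(\Lambda\xi-c)\,Q=(B\xi)\,P.\tag{4}$$

On $\{\xi\ne0\}$, this shows that $P\ll Q$ and that $\Lambda\xi-c$ is a multiple of $B\xi$, $P$-almost everywhere. By continuity, the affine map $s\mapsto B^{-1}(\Lambda s-c)$ sends each $s\in S$ to a multiple of itself.

Let $\mathcal A$ be the vector space of all affine maps with this last property. Its linear parts include $O^\intercal\Lambda^{-1}O\Lambda$ for almost every $O$, and hence for every $O$. The orthogonal conjugates of a nonscalar positive definite matrix span the symmetric matrices. Therefore $\dim\mathcal A\ge r(r+1)/2$.

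The set $S$ lies in no affine hyperplane. Indeed, if $b^\intercal s$ were constant on $S$, the constant would be zero because $P\xi=0$, and then $b^\intercal\Lambda^{-1}b=0$. Choose affinely independent $s_0,\ldots,s_r\in S$. A member of $\mathcal A$ is determined by the scalars by which it multiplies these points, so $\dim\mathcal A\le r+1$. It follows that $r=2$ and that every choice of the three scalars occurs.

Let $\beta_0,\beta_1,\beta_2$ be the barycentric coordinates for $s_0,s_1,s_2$. Each map $s\mapsto\beta_k(s)s_k$ now belongs to $\mathcal A$. Thus $s\in S$ is parallel to $s_k$ whenever $\beta_k(s)\ne0$.

Suppose that $S$ has a fourth point. At least two of its barycentric coordinates are nonzero, say $\beta_0$ and $\beta_1$, so $s_0$ and $s_1$ are parallel. Then $\beta_2$ is linear and $\beta_2(\xi)$ has mean zero. Since $\beta_2(s_2)=1$, some $t\in S$ has $\beta_2(t)<0$. This $t$ has another nonzero barycentric coordinate, so $s_2$ is parallel to $s_0$ and $s_1$. That is impossible, and so $S=\{s_0,s_1,s_2\}$.

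Put $z_k=\Lambda s_k$ and $q_k=Q(\xi=s_k)$. By (4), we have $\Lambda\xi=c$ at $Q$-almost every point outside $\{\xi\in S\}$. As $B$ is the covariance matrix of $\Lambda\xi$ under $Q$, and $c$ is its mean,

$$B=\frac1{q_0+q_1+q_2}\sum_{k<l}q_kq_l\,(z_k-z_l)(z_k-z_l)^\intercal.\tag{5}$$

Represent the matrix $\frac12\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix}$ by the point $(y_1,y_2)$. The projection onto a line at angle $\theta$ becomes the point at angle $2\theta$ on the unit circle. The matrices with eigenvalue ratio $\rho$ form the concentric circle of radius $(\rho-1)/(\rho+1)$.

By (5), $B/\mathrm{tr}B$ lies in a triangle inscribed in the unit circle, and this triangle does not depend on $O$. Letting $O$ vary, the triangle contains the whole circle for $\rho=\lambda_i/\lambda_j$. Euler's inequality states that the inradius of a triangle is at most half its circumradius. Hence $(\rho-1)/(\rho+1)\le1/2$, that is, $\rho\le3$. Finally, $(2/\pi)\arctan\sqrt3=2/3$.

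(b) Draw an equilateral triangle $x_0,x_1,x_2$ in $\Omega_X$ so that $(x_0,x_1)$ has a Lebesgue density. The vectors $d_{kl}=K(\cdot,x_k)-K(\cdot,x_l)$ are the sides of an equilateral triangle, and span a plane $V\subset\mathcal H$. In the representation above, their directions give an equilateral triangle with inradius $1/2$.

Draw a uniform point on the circle of radius $(\rho-1)/(\rho+1)$. It almost surely lies in the interior of this triangle. It therefore represents $\sum_{k<l}w_{kl}\,d_{kl}\otimes d_{kl}$ with all $w_{kl}>0$. Let $P=\sum_m q_m\delta_{x_m}$, where $q_m\propto1/w_{kl}$ for $\{k,l,m\}=\{0,1,2\}$. Then $q_kq_l\propto w_{kl}$, so $\Sigma_P$ is a multiple of the chosen operator.

Given the triangle, $(u_1,u_2)$ is a uniformly distributed orthonormal basis of $V$, which proves rotatability. A nonconstant $f\in\mathcal H$ extends to a real analytic function on $\mathbb R^p$, so $\langle f,d_{01}\rangle=f(x_0)-f(x_1)\ne0$ almost surely. The arctangent law follows as in section 3. □

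Theorem 4 of Jones, Artemiou and Li (2020) is set in a finite-dimensional space containing all bounded measurable functions. Theorem 3 has the following consequence for that setting.

**Corollary 1.** *If $\mathcal H$ is finite-dimensional, contains all bounded measurable functions, and admits an invariant random law, then $\Omega_X$ has at most three points.*

*Proof.* Here $\Omega_X$ has $n+1$ points and $K$ is characteristic. The range of $\Sigma_P$ depends only on the support of $P$, so there are finitely many possible ranges. Invariance then forces rank $n$ almost surely. If $n\geq2$, all $n$ components are rotatable, so $n=2$ by theorem 3. □

### 5.2. Spherical components

Sphericity constrains only one function $f$ at a time and places no condition on the eigenvalues. It is still too much to ask of the three leading components.

**Theorem 4.** *No three components that include the first are spherical, whatever the random law.*

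*Proof.* Suppose otherwise, and label the components $1,2,3$. For a unit vector $a\in\mathbb R^3$, we have $\langle f,u_a\rangle\overset{\mathcal D}=\langle f,u_1\rangle$ for all $f$. Since $\mathcal H$ is separable, $u_a\overset{\mathcal D}=u_1$.

*Step 1.* We show that almost every realisation $P$ has two properties.

(i) For almost every $a$, the function $u_a$ is the leading eigenfunction of some $\Sigma_Q$, with a simple eigenvalue $\lambda'>0$.

(ii) For each $i$, the set $\{s\in S:s_i\ne0\}$ is dense in $S$.

Property (i) follows from Fubini's theorem. For (ii), put $\nu_a=(a^\intercal\xi)P$. An injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995). By lemma 3, $\nu_a$ is therefore a fixed Borel function of $u_a$, and its distribution does not depend on $a$.

For an open ball $\Delta$, the probability that $|\nu_a|(\Delta)>0$ is thus the same for all $a$. Evaluating it at a coordinate vector, and also averaging it over $a$, gives

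$$\Pr\{P(\Delta\cap\{\xi_i\ne0\})>0\}=\Pr\{P(\Delta\cap\{\xi\ne0\})>0\}.$$

The first event is contained in the second, so they agree almost surely. A countable base of balls and the continuity of $\xi$ now give (ii). Fix a realisation with both properties.

*Step 2.* We show that $S$ lies on a nondegenerate quadric cone. For $a$ as in (i), put $R=Q/\lambda'$. Lemma 3 gives, for some real $c$,

$$(a^\intercal\Lambda\xi-c)\,R=(a^\intercal\xi)\,P.\tag{6}$$

Comparing signs, we find for $s,t\in S$ that

$$a^\intercal s>0>a^\intercal t\quad\Longrightarrow\quad a^\intercal\Lambda(s-t)\ge0.$$

This holds for a dense set of directions $a$, and hence for all $a$. If $s$ and $t$ are linearly independent, the premise can be satisfied, and it is unchanged when any multiple of $s\times t$ is added to $a$. Thus $\Lambda(s-t)\in\mathrm{span}(s,t)$. In other words, the lines $L_s=\Lambda s+\mathbb Rs$ and $L_t=\Lambda t+\mathbb Rt$ meet.

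Three pairwise intersecting lines with linearly independent directions are concurrent, since otherwise they would be coplanar. Choose a basis of $\mathbb R^3$ from $S$, and let $v$ be the common point of its three lines. Any $s\in S$ forms a basis with two of these vectors, so $L_s$ also passes through $v$. Hence there are scalars $\alpha(s)$ with

$$\Lambda s-v=\alpha(s)\,s\qquad(s\in S).\tag{7}$$

Suppose that $v_i=0$, and take $l\ne i$. Whenever $s_i\ne0$, (7) gives $\alpha(s)=\lambda_i$, and so $s_l=v_l/(\lambda_l-\lambda_i)$. By (ii), $s_l$ is constant on $S$. This is impossible, because $\xi_l$ has mean zero and positive variance. All coordinates of $v$ are therefore nonzero.

By (7), the quadratic form

$$s^\intercal Cs=\det(s,\Lambda s,v)=v_1(\lambda_3-\lambda_2)s_2s_3+v_2(\lambda_1-\lambda_3)s_1s_3+v_3(\lambda_2-\lambda_1)s_1s_2$$

vanishes on $S$. Its symmetric matrix $C$ is nonsingular, since all three coefficients are nonzero.

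*Step 3.* We find a second direction with variance at least $\lambda'$. Two eigenvalues of $C$ have the same sign, so $C$ is definite on $a^\perp$ for a nonempty open set of $a$. Choose such an $a$ that also satisfies (i).

On the cone $s^\intercal Cs=0$, the ratio $|a^\intercal s|/\|s\|$ is bounded away from zero. We may therefore define

$$G=\int_{\{\xi\ne0\}}\frac{\xi\xi^\intercal}{a^\intercal\xi}\,dP.$$

We have $Ga=P\xi=0$ and $\mathrm{tr}(CG)=0$. As $C$ is definite on $a^\perp$, the matrix $G$ cannot be definite there. So there is a unit vector $b\perp a$ with $b^\intercal Gb=0$.

On $D=\mathrm{supp}\,P\cap\{\xi\ne0\}$, equations (6) and (7) give $dP=w\,dR$, where

$$w=\alpha(\xi)+\frac{a^\intercal v-c}{a^\intercal\xi}.$$

Using (7) once more,

$$\int_D(b^\intercal\xi)^2w\,dP=\int(b^\intercal\xi)\,b^\intercal(\Lambda\xi-v)\,dP+(a^\intercal v-c)\,b^\intercal Gb=1.$$

The Cauchy–Schwarz inequality in $L^2(R)$ now yields

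$$1=\left(\int_D(u_b-Qu_b)(b^\intercal\xi)\,dP\right)^2\le\int(u_b-Qu_b)^2\,dR\,\int_D(b^\intercal\xi)^2w\,dP=\frac{\langle u_b,\Sigma_Qu_b\rangle}{\lambda'}.$$

But $u_b$ is a unit vector orthogonal to $u_a$, and $\lambda'$ is a simple leading eigenvalue. This is a contradiction. □

### 5.3. The arctangent law without invariance

The law (1) might hold for reasons unrelated to symmetry. To examine this, define the largest probability with which a fixed response reverses the ranking:

$$\pi_{ij}=\sup_{f\in\mathcal H}\Pr\{|\ell_j(f)|>|\ell_i(f)|\},\qquad i<j.$$

The arctangent law would give $\pi_{ij}=(2/\pi)E\arctan\sqrt{\lambda_j/\lambda_i}$. We bound $\pi_{ij}$ from below by averaging over rough random functions, in the manner of no-free-lunch arguments (Wolpert, 1996). The density statement in the next proof is due to Fukumizu, Bach and Jordan (2009).

**Lemma 4.** *The $e_j$ form an orthonormal basis of the mean-zero functions in $L^2(P)$. Moreover, $\Pr\{|\ell_j(f)|>|\ell_i(f)|\}\le\pi_{ij}$ for every bounded measurable $f$.*

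*Proof.* Let $Q$ be any law. If $h\in L^2(Q)$ is orthogonal to $\mathcal H+\mathbb R$, then the measure $hQ$ vanishes, because $K$ is characteristic. So $\mathcal H+\mathbb R$ is dense in $L^2(Q)$. Taking $Q=P$ proves the first claim, since members of $\ker\Sigma_P$ are $P$-almost surely constant.

Now take $Q$ to be the mean of the random measure $P$. Choose $f_k\in\mathcal H+\mathbb R$ with $\sum_k\|f_k-f\|_{L^2(Q)}^2<\infty$. Then $f_k\to f$ in $L^2(P)$ almost surely. The $\ell_j$ annihilate constants, so Fatou's lemma gives the second claim. □

**Theorem 5.**

*(a) If, with positive probability, $P$ is not purely atomic, then $\sum_{j\geq2}\pi_{1j}=\infty$.*

*(b) Let $K$ be Gaussian and $\Omega_X$ bounded. If the arctangent law holds for all pairs $(1,j)$, then $P$ is almost surely purely atomic.*

*Proof.* (a) Take a fixed finite Borel partition $(\Delta_k)$ of $\Omega_X$. Let $f=\sum_k\gamma_k1_{\Delta_k}$, where $\gamma$ is a standard normal vector independent of $P$. Condition on $P$, put $q_k=P(\Delta_k)$, and discard the cells with $q_k=0$. Then $\ell_j(f)=\gamma^\intercal v_j$, where $v_j=(\ell_j(1_{\Delta_k}))_k$.

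With $D=\mathrm{diag}(q)^{-1/2}$, the Cauchy–Schwarz inequality and Parseval's identity give

$$\|v_j\|\le\|Dv_j\|\le1,\qquad \sum_jv_jv_j^\intercal=\mathrm{diag}(q)-qq^\intercal=:C.$$

Let $\Pi$ be the projection onto $v_1^\perp$. Given $\gamma^\intercal v_1$, the variable $\gamma^\intercal v_j$ is a translate of the independent centred normal variable $\gamma^\intercal\Pi v_j$. Translation cannot reduce its probability of leaving a symmetric interval. Hence

$$\Pr\{|\ell_j(f)|>|\ell_1(f)|\mid P\}\ge\frac2\pi\arctan\|\Pi v_j\|\ge\frac12\|\Pi v_j\|.$$

The matrix $CD=D^{-1}(I-\sqrt q\sqrt q^{\,\intercal})$ has operator norm at most one and trace at least $\sum_k\sqrt{q_k}-1$. Therefore

$$\sum_{j\geq 2}\|\Pi v_j\|\ge\sum_j(\Pi v_j)^\intercal Dv_j=\mathrm{tr}(\Pi CD)\ge\sum_k\sqrt{q_k}-2.$$

Lemma 4 and Fubini's theorem now give

$$\sum_{j\geq2}\pi_{1j}\ge\frac12E\sum_k\sqrt{P(\Delta_k)}-1.$$

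Use the partition formed by the dyadic cubes of side $2^{-m}$ in $[-m,m)^p$ and the complement of that box. If $P$ has a nonzero nonatomic part $P_c$, then

$$\sum_k\sqrt{P(\Delta_k)}\ge\frac{P_c(\Omega_X)}{\max_k\sqrt{P_c(\Delta_k)}}\longrightarrow\infty\qquad(m\to\infty).$$

Fatou's lemma proves (a).

(b) By (a), it suffices to bound $\sum_j\sqrt{\lambda_j/\lambda_1}$ uniformly in $P$. Rescale so that

$$K(x,y)=e^{-\|x-y\|^2/2}=\sum_\alpha\psi_\alpha(x)\psi_\alpha(y),\qquad\psi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!},$$

where $\alpha$ runs over multi-indices. On a ball containing $\Omega_X$, the Lipschitz constants of the $\psi_\alpha$ are summable.

Put $s^2=\iint\|x-y\|^2\,dP\,dP$ and $t=\sum_j\sqrt{\lambda_j}$. The trace of the square root of a positive operator is at most the sum of the square roots of its diagonal entries. Thus, for positive constants $C_1,C_2$ independent of $P$,

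$$t\le\sum_\alpha\sqrt{\mathrm{Var}_P\,\psi_\alpha}\le C_1s,\qquad \sqrt{\lambda_1}\,t\ge\sum_j\lambda_j=\iint(1-K)\,dP\,dP\ge C_2s^2.$$

It follows that $t/\sqrt{\lambda_1}\le C_1^2/C_2$. □

Theorem 5 does not identify a pair for which the law fails. When the densities are bounded above and below, we can also treat individual pairs.

**Theorem 6.** *Suppose that $P$ almost surely has a Lebesgue density $\varphi$ with $\delta\le\varphi\le\kappa\delta$ on $\{\varphi>0\}$, where $\delta>0$ and $\kappa<\infty$ may be random. Then*

$$\pi_{ij}\ge\frac2\pi E\arctan\kappa^{-1/2}\quad\text{for all }i<j,\qquad\text{and}\qquad\lim_{j\to\infty}\pi_{ij}=1\quad\text{for all }i.$$

*Proof.* All the $\lambda_j$ are positive, by lemma 4. Put $h_j=e_j\varphi\in L^2(\mathbb R^p)$, so that $\ell_j(f)=\int fh_j\,dx$. The Gram matrix of $h_i,h_j$ has its eigenvalues in $[\delta,\kappa\delta]$.

Fix an orthonormal basis $(\chi_m)$ of $L^2(\mathbb R^p)$ consisting of bounded functions. Let $\Pi_M$ project onto the closed span of those with $m>M$. Apply lemma 4 to $\sum_{M<m\le M'}\gamma_m\chi_m$, with independent standard normal coefficients, and let $M'\to\infty$. Fatou's lemma gives

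$$\pi_{ij}\ge\Pr\{|Z_j|>|Z_i|\}.$$

Here, given $P$, the pair $(Z_i,Z_j)$ is centred normal, and its covariance is the Gram matrix of $\Pi_Mh_i,\Pi_Mh_j$.

First take $M=0$. Wielandt's inequality (Horn and Johnson, 2013) states that, under a covariance matrix of condition number at most $\kappa$, orthogonal directions have correlation at most $(\kappa-1)/(\kappa+1)$. Apply it to the correlation $\varrho$ of $Z_i+Z_j$ and $Z_i-Z_j$. These variables have opposite signs with probability $(\arccos\varrho)/\pi\ge(2/\pi)\arctan\kappa^{-1/2}$. This proves the first assertion.

For general $M$, put $\sigma_j=\|\Pi_Mh_j\|$. Bessel's inequality gives $\ell_j(\chi_m)\to0$ for each $m$, so $\liminf_j\sigma_j^2\ge\delta$. For any $t>0$, the conditional probability that $|Z_j|\le|Z_i|$ is at most $t/\sigma_j+\sigma_i/t$. Optimising over $t$ and applying Fatou's lemma,

$$\limsup_{j\to\infty}(1-\pi_{ij})\le E\min\left\{1,\ 2\delta^{-1/4}\|\Pi_Mh_i\|^{1/2}\right\}.$$

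The right side tends to zero as $M\to\infty$. □

For example, let $X$ be uniform on a random region, so that $\kappa=1$. Then $\pi_{12}\ge1/2$, however the region is drawn and however large $\lambda_1/\lambda_2$ may be. The arctangent law already fails for the first two components.

## 6. Conclusion

A nonlinear kernel leaves nature little freedom to orient its components. For polynomial kernels, full invariance stops at dimension six. For characteristic kernels, rotational invariance stops at two components and a probability of $2/3$. Theorems 2 and 3(b) attain these limits, and give nonlinear examples in which the arctangent law holds exactly for every nonconstant regression function in $\mathcal H$.

The results of Jones, Artemiou and Li (2020) that randomise the regression function are unaffected, since they place no symmetry on $\Sigma$. Our results show that the two kinds of randomisation are far from interchangeable once the kernel is nonlinear.

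Several questions remain. We have not determined for which polynomial kernels a random law with densities can satisfy (1) without being invariant. We do not know whether the bound $2/3$ persists for a pair that is only spherical conditionally on its eigenvalue ratio. Finally, theorems 5 and 6 leave open whether the Gaussian kernel admits a random law with strongly varying densities that satisfies (1) for the leading pair.
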